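\documentclass[mlabstract]{jmlr}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\br}[1]{\left(#1\right)}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pmin}{p_{\min}}

\jmlrvolume{}
\firstpageno{1}
\jmlryear{2027}
\title{The Cosine Schedule is the Shortest Way to Mask Data with Burstiness at Most 9/8}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether the Fisher-Rao length of a masked diffusion can be reduced by masking different token values at different rates.
We prove that it cannot if the variances of token counts are at most $9/8$ times their i.i.d.\ values, and that the constant $9/8$ is sharp.
For mixtures of i.i.d.\ sequences with a continuous mixing density, it is asymptotically optimal to mask the rarest value before all others.
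Over all distributions on $N$ tokens from a fixed vocabulary of size $m$, the shortest length has order $(N\log^{m-1}N)^{1/(m+1)}$, against $\pi\sqrt N$ for the cosine schedule.
\end{abstract}
\begin{keywords}
Masked Diffusion, State-Dependent Schedules, Fisher-Rao Geodesics.
\end{keywords}

\section{Introduction}
\label{sec:intro}

Masked diffusion models \citep{austin2021,shi2024,sahoo2024} generate a sequence by following a probability path from the fully masked state back to the data distribution.
Designing such a model therefore involves two choices: which path to take, and how quickly to move along it.

The second choice has received much attention.
When all tokens are masked at the same rate, \citet{zhang2025} showed that the Fisher-Rao metric of the path does not depend on the data, and that constant speed gives the cosine schedule of \citet{nichol2021}.
The same schedule arises from great circles for a single token conditioned on its clean value \citep{shaul2025,jo2025}, and from energy minimisation over scalar schedules \citep{chen2025energy}.
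\citet{yang2026} treat other prescribed one-parameter paths.
A separate line of work tunes the schedule to the factorisation error of the sampler \citep{lavenant2025,chen2025optimal,wainwright2026,secchi2026}.

Here we consider the first choice, in the spirit of path optimisation for Monte Carlo methods \citep{gelman1998,syed2021}.
\citet{zhang2025} observe that their manifold is one-dimensional, so that every schedule has the same length.
It sits, however, inside a larger manifold that is already used in practice, in which each token value has its own masking rate \citep{shi2024}.
\emph{Is the cosine schedule a shortest path there?}
To our knowledge this question has not been studied for the marginal path.
We show that the cosine schedule is a geodesic for every data distribution, but that whether it is the shortest one depends on the data.
We give a sharp sufficient condition, and we determine how much shorter other paths can be when the condition is dropped.

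\section{Background}

\paragraph{State-dependent masking}
Let $V=\{1,\ldots,m\}$ with $m\ge2$, let $*$ denote the mask, and let $x_0=(x_0^{(1)},\ldots,x_0^{(N)})$ have law $q_0$ on $V^N$.
A \emph{masking curve} is a continuous, piecewise $C^1$ map $t\mapsto\alpha_t\in[0,1]^m$ on $[0,1]$ with non-increasing coordinates, $\alpha_0=(1,\ldots,1)$ and $\alpha_1=(0,\ldots,0)$.
As in \citet[Section 6]{shi2024}, the tokens of $x_t$ are independent given $x_0$, with
\[
\Prob(x_t^{(n)}=a\mid x_0^{(n)}=a)=\alpha_{t,a},\qquad
\Prob(x_t^{(n)}=*\mid x_0^{(n)}=a)=1-\alpha_{t,a}.
\]
We write $q_t$ for the law of $x_t$.
The curve is \emph{state-independent} if its coordinates agree at all times.
The \emph{cosine schedule} is the curve $\alpha_{t,a}=\cos^2(\pi t/2)$.

\paragraph{Fisher-Rao length}
The squared speed of the path, its length, and the shortest length available for the data are
\[
I(t)=\sum_{y:\,q_t(y)>0}\frac{(\partial_tq_t(y))^2}{q_t(y)},\qquad
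\Lambda(\alpha)=\int_0^1\sqrt{I(t)}\,dt,\qquad
\Lambda^*(q_0)=\inf_\alpha\Lambda(\alpha).
\]
The energy $\int_0^1I(t)\,dt$ is at least $\Lambda(\alpha)^2$, with equality exactly at constant speed.
At constant speed, each of $T$ discretisation steps has length $\Lambda(\alpha)/T$, so a shorter path needs fewer steps of a given length.
For state-independent curves, \citet{zhang2025} found that, for every $q_0$,
\begin{equation}\label{eq:zs}
I(t)=\frac{N\dot\alpha_t^2}{\alpha_t(1-\alpha_t)},\qquad\Lambda(\alpha)=\pi\sqrt N.
\end{equation}

\paragraph{Burstiness}
Let $p_a=\frac1N\sum_n\Prob(x_0^{(n)}=a)$ be the frequency of the value $a$, and assume that $\pmin=\min_ap_a>0$.
For $f:V\to\R$, write $\av f=\sum_ap_af_a$ and $\Var_p(f)=\av{f^2}-\av f^2$.
We define the \emph{burstiness} $\kappa(q_0)$ as the smallest $\kappa$ such that
\[
\Var\Big(\sum_{n=1}^Nf(x_0^{(n)})\Big)\le\kappa N\Var_p(f)\quad\text{for all }f:V\to\R.
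\]
Thus $\kappa=1$ for i.i.d.\ tokens, and $\kappa$ is large when some values cluster within sequences, as words do within documents \citep{church1995}.
A standard model of this effect is the \emph{P\'olya distribution} \citep{madsen2005}: draw $P\sim\text{Dirichlet}(\gamma p)$ with $\gamma>0$, and then draw the tokens i.i.d.\ from $P$.
At distinct positions the values of $f$ have covariance $\Var_p(f)/(\gamma+1)$, so the burstiness is $1+(N-1)/(\gamma+1)$.

\section{Main Results}

All proofs are in Appendix~\ref{app:proofs}.
We begin by showing that first-order perturbations never improve on the cosine schedule.

\begin{proposition}\label{prop:geodesic}
For every $q_0$, the cosine schedule is a geodesic of the Fisher-Rao metric on the parameter space $(0,1)^m$.
\end{proposition}

A geodesic need not be a shortest path. Our main theorem gives the sharp bound on burstiness that guarantees it is one.

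\begin{theorem}\label{thm:threshold}
\begin{enumerate}
\item[(i)] For any $N$ and $m$, if $\kappa(q_0)\le9/8$, then every masking curve satisfies
\[
\Lambda(\alpha)\ge\pi\sqrt N,
\]
with equality if and only if it is state-independent.
\item[(ii)] For any $\kappa>9/8$ and any $p$, there is a masking curve $\alpha$, not depending on $N$, such that the P\'olya distributions with frequencies $p$ and burstiness $\kappa$ satisfy
\[
\limsup_{N\to\infty}\Lambda(\alpha)/\sqrt N<\pi.
\]
\end{enumerate}
\end{theorem}

Part (i) involves only second moments, and places no restriction on higher-order dependence.
It also extends to rates that vary with position.

\begin{corollary}\label{cor:energy}
If $\kappa(q_0)\le9/8$, the cosine schedule is the unique masking curve of least energy.
If moreover
\[
\Var\Big(\sum_nf_n(x_0^{(n)})\Big)\le\frac98\sum_n\Var f_n(x_0^{(n)})\quad\text{for all }f_1,\ldots,f_N,
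\]
this remains true when every position-value pair of positive probability has its own schedule.
In particular, it holds for all pairwise independent data.
\end{corollary}

The improvement in part (ii) comes from a small perturbation.
For strongly bursty data, the gain is large and can be computed exactly.

\begin{theorem}\label{thm:rarest}
\begin{enumerate}
\item[(i)] Every $q_0$ satisfies $\Lambda^*(q_0)\ge\pi\sqrt{N\pmin}$.
\item[(ii)] Suppose that the tokens are i.i.d.\ given a random $P$ whose law does not depend on $N$ and has a continuous density on the open simplex. Then, as $N\to\infty$,
\[
\Lambda^*(q_0)=(\pi+o(1))\sqrt{N\pmin}.
\]
This is attained by masking one rarest value completely, and then masking all other values together.
\end{enumerate}
\end{theorem}

For such data, the cosine schedule is asymptotically too long by the factor $\pmin^{-1/2}\ge\sqrt m$.
Masking infrequent tokens early was proposed on heuristic grounds by \citet{he2023}, and Theorem~\ref{thm:rarest} gives a geometric reason for doing so.
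Finally, we determine the largest gain that any data distribution allows.

\begin{theorem}\label{thm:extreme}
For each $m\ge2$ there are constants $c_m,c_m'>0$ such that, for all sufficiently large $N$,
\[
c_m\br{N\log^{m-1}N}^{\frac1{m+1}}\le\inf_{q_0}\Lambda^*(q_0)\le c_m'\br{N\log^{m-1}N}^{\frac1{m+1}}.
\]
\end{theorem}

Hence, even for binary data, the order $\sqrt N$ in \eqref{eq:zs} can fall to $(N\log N)^{1/3}$, although tokens are still masked independently.

\paragraph{Intuition behind the threshold}
A path is long when $t$ can be read accurately from $x_t$.
Under state-independent masking, the number of masks is a clock that the data cannot disturb.
If one value is masked ahead of the others, fluctuations in its count blur this clock.
The detour costs length at first, and it is repaid later if the counts fluctuate enough.
This saving disappears on conditioning on $x_0$, which is why analyses of conditional paths do not detect it.
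The constant $9/8$ arises separately in the two halves of the proof.
It is the largest $\kappa$ for which $\sqrt z+(\kappa-1)z^2$ is concave on $[0,1]$.
It is also the point at which the second variation of the limiting length, near the clean end of the path, meets the sharp constant in Hardy's inequality \citep{hardy1952}.

\section{Conclusion}

Among state-dependent masking processes, the cosine schedule is always a geodesic, and it is the shortest path for burstiness up to $9/8$.
Above this value it can be beaten, in extreme cases by a power of $N$.
The threshold is exact for P\'olya data as $N\to\infty$, but we do not claim that every distribution above it admits a shorter curve.
Markov chains are a natural next case.
Our results concern the geometry of the exact marginals, so whether the shorter curves improve samples from a learnt, factorised model remains to be tested.

\begin{thebibliography}{99}

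\bibitem[Austin et~al.(2021)]{austin2021}
J.~Austin, D.~Johnson, J.~Ho, D.~Tarlow and R.~van~den Berg.
Structured denoising diffusion models in discrete state-spaces. \emph{NeurIPS}, 2021.

\bibitem[Chen et~al.(2025a)]{chen2025energy}
S.~Chen, S.~Nie, J.~Sun, Z.~Feng, Z.~Li, J.-R.~Wen and C.~Li.
Masked diffusion models as energy minimization. \emph{NeurIPS}, 2025a. arXiv:2509.13866.

\bibitem[Chen et~al.(2025b)]{chen2025optimal}
S.~Chen, K.~Cong and J.~Li.
Optimal inference schedules for masked diffusion models. arXiv:2511.04647, 2025b.

\bibitem[Church and Gale(1995)]{church1995}
K.~Church and W.~Gale. Poisson mixtures. \emph{Natural Language Engineering}, 1, 1995.

\bibitem[Gelman and Meng(1998)]{gelman1998}
A.~Gelman and X.-L.~Meng.
Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. \emph{Statistical Science}, 13, 1998.

\bibitem[Hardy et~al.(1952)]{hardy1952}
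G.~H.~Hardy, J.~E.~Littlewood and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, 2nd edition, 1952.

\bibitem[He et~al.(2023)]{he2023}
Z.~He, T.~Sun, Q.~Tang, K.~Wang, X.~Huang and X.~Qiu.
DiffusionBERT: improving generative masked language models with diffusion models. \emph{ACL}, 2023.

\bibitem[Horvitz and Thompson(1952)]{horvitz1952}
D.~G.~Horvitz and D.~J.~Thompson.
A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association}, 47, 1952.

\bibitem[Jo and Hwang(2025)]{jo2025}
J.~Jo and S.~J.~Hwang. Continuous diffusion model for language modeling. arXiv preprint, 2025.

\bibitem[Lavenant and Zanella(2025)]{lavenant2025}
H.~Lavenant and G.~Zanella.
Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544, 2025.

\bibitem[Madsen et~al.(2005)]{madsen2005}
R.~Madsen, D.~Kauchak and C.~Elkan.
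Modeling word burstiness using the Dirichlet distribution. \emph{ICML}, 2005.

\bibitem[Nichol and Dhariwal(2021)]{nichol2021}
A.~Nichol and P.~Dhariwal. Improved denoising diffusion probabilistic models. \emph{ICML}, 2021.

\bibitem[Sahoo et~al.(2024)]{sahoo2024}
S.~Sahoo et~al. Simple and effective masked diffusion language models. \emph{NeurIPS}, 2024.

\bibitem[Secchi and Zanella(2026)]{secchi2026}
C.~Secchi and G.~Zanella.
Schedule optimization for tau-leaping in masked discrete diffusion. arXiv:2609.21960, 2026.

\bibitem[Shaul et~al.(2025)]{shaul2025}
N.~Shaul et~al. Flow matching with general discrete paths: a kinetic-optimal perspective. \emph{ICLR}, 2025.

\bibitem[Shi et~al.(2024)]{shi2024}
J.~Shi, K.~Han, Z.~Wang, A.~Doucet and M.~Titsias.
Simplified and generalized masked diffusion for discrete data. \emph{NeurIPS}, 2024. arXiv:2406.04329.

\bibitem[Syed et~al.(2021)]{syed2021}
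S.~Syed, V.~Romaniello, T.~Campbell and A.~Bouchard-C\^ot\'e.
Parallel tempering on optimized paths. \emph{ICML}, 2021.

\bibitem[Wainwright(2026)]{wainwright2026}
M.~J.~Wainwright.
The data geometry of masking diffusion: certified-optimal schedules via unmasking growth complexity. arXiv:2608.13520, 2026.

\bibitem[Yang et~al.(2026)]{yang2026}
D.~Yang, Y.~Cai, H.~Zhang, Y.~Saito and H.~Saruwatari.
Kinetic-optimal scheduling with moment correction for metric-induced discrete flow matching in zero-shot text-to-speech. arXiv:2605.09386, 2026.

\bibitem[Zhang and Syed(2025)]{zhang2025}
L.~Zhang and S.~Syed.
The cosine schedule is Fisher-Rao-optimal for masked discrete diffusion models. arXiv:2508.04884, 2025.

\end{thebibliography}

\newpage
\appendix

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

Operations on vectors indexed by $V$ are coordinatewise, and we often omit the subscript $t$.
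Pointwise statements refer to times $t\in(0,1)$ at which $\alpha$ is differentiable.
At such times, $q_t(y)=0$ implies $\partial_tq_t(y)=0$, and $\alpha_a\in\{0,1\}$ implies $\dot\alpha_a=0$.
We read $0/0$ as $0$.

\paragraph{Lower bounds}
For any statistic $F$, the Cram\'er-Rao inequality states that
\begin{equation}\label{eq:cr}
\Big(\sum_yF(y)\,\partial_tq_t(y)\Big)^2\le I(t)\Var F(x_t).
\end{equation}
We may choose a different $F$ at each time, since $F$ is not differentiated.
Take $F(y)=\sum_n\lambda(y^{(n)})$ with $\lambda(*)=0$. Conditioning on $x_0$ gives
\begin{equation}\label{eq:linear}
\sum_yF\,\partial_tq_t=N\av{\lambda\dot\alpha},\qquad
\Var F=N\av{\lambda^2\alpha(1-\alpha)}+\Var\Big(\sum_n(\lambda\alpha)(x_0^{(n)})\Big).
\end{equation}

\paragraph{Upper bounds}
Fisher information cannot increase under a Markov kernel that is free of the parameter, and it is convex under mixtures with fixed weights.
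Applying this to the pair $(x_0,x_t)$ gives
\begin{equation}\label{eq:joint}
I(t)\le J(t):=N\sum_a\frac{p_a\dot\alpha_a^2}{\alpha_a(1-\alpha_a)}.
\end{equation}
Note that $\int_0^1\sqrt{J/N}\,dt\le\pi\sum_a\sqrt{p_a}$.
We also need scale families.
If $Y\in\R^k$ has density $h^2$ with $h\in C_c^\infty$, the Fisher information of $sY$ about $s>0$ is
\begin{equation}\label{eq:scale}
4\int\big(\partial_s[s^{-k/2}h(y/s)]\big)^2dy=\frac1{s^2}\int(kh+2y\cdot\nabla h)^2dy.
\end{equation}

\subsection{Proof of Proposition \ref{prop:geodesic}}

\begin{proof}
For $\alpha\in(0,1)^m$, the score of $(x_0,x_t)$ is
\[
\sum_{n:\,x_t^{(n)}\ne*}\frac{\dot\alpha}{\alpha}(x_0^{(n)})-\sum_{n:\,x_t^{(n)}=*}\frac{\dot\alpha}{1-\alpha}(x_0^{(n)}).
\]
Its variance is $J$, and its conditional expectation given $x_t$ is the score of $x_t$.
The first sum is a function of $x_t$. Therefore
\[
I=J-\Delta,\qquad
\Delta=\E\Var\Big(\sum_{n:\,x_t^{(n)}=*}\frac{\dot\alpha}{1-\alpha}(x_0^{(n)})\,\Big|\,x_t\Big).
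\]
As a function of $(\alpha,\dot\alpha)\in(0,1)^m\times\R^m$, the term $\Delta$ is smooth and non-negative.
It vanishes when $\alpha$ and $\dot\alpha$ are constant vectors, because the sum is then a multiple of the number of masks.
Its gradient therefore vanishes at these points too, so the Euler-Lagrange expressions of $I$ and $J$ agree along any state-independent curve.
In the coordinates $\theta_a=\arccos\sqrt{\alpha_a}$ we have $J=4N\sum_ap_a\dot\theta_a^2$, whose Euler-Lagrange equations are $\ddot\theta_a=0$.
The cosine schedule $\theta_a=\pi t/2$ solves them.
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}(i) and Corollary \ref{cor:energy}}

\begin{proof}
The idea is to measure progress along the curve by the power mean of order $2/3$.
Put
\[
z=\alpha^{2/3},\qquad u=\av z,\qquad M=u^{3/2}.
\]
Each $z_a$ is continuous and monotone, is piecewise $C^1$ before its first zero, and vanishes afterwards.
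Hence $M$ is absolutely continuous and decreases from $1$ to $0$.

In \eqref{eq:linear}, take $\lambda_a=\alpha_a^{-1/3}$ if $\alpha_a>0$, and $\lambda_a=0$ otherwise.
Then $\lambda\alpha=z$ and $\lambda^2\alpha(1-\alpha)=\sqrt z-z^2$, and $\av{\lambda\dot\alpha}=\frac32\dot u$ almost everywhere.
Since $\kappa(q_0)\le9/8$,
\[
\frac{\Var F}N\le\av{\sqrt z-z^2}+\frac98\br{\av{z^2}-u^2}=\av{\psi(z)}-\frac98u^2,
\qquad\psi(z):=\sqrt z+\frac{z^2}8.
\]
We have $\psi''(z)=\frac14(1-z^{-3/2})<0$ on $(0,1)$, so $\psi$ is strictly concave on $[0,1]$.
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\frac{\Var F}N\le\psi(u)-\frac98u^2=\sqrt u-u^2,
\end{equation}
and the inequality is strict unless all the $\alpha_a$ are equal.
For almost every $t$ with $0<u<1$, \eqref{eq:cr} now gives
\begin{equation}\label{eq:calibration}
I(t)\ge\frac{9N\dot u^2}{4(\sqrt u-u^2)}=\frac{N\dot M^2}{M(1-M)}.
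\end{equation}
Consequently,
\[
\Lambda(\alpha)\ge\sqrt N\int_0^1\frac{dM}{\sqrt{M(1-M)}}=\pi\sqrt N.
\]

State-independent curves attain equality by \eqref{eq:zs}.
Any other curve visits a point with unequal coordinates. Let $t_1<1$ be the last time at which it is at that point.
On a short interval after $t_1$, the coordinates stay unequal, and $\dot M\ne0$ on a set of positive measure.
On that set \eqref{eq:jensen}, and hence \eqref{eq:calibration}, is strict. Thus $\Lambda(\alpha)>\pi\sqrt N$.

For the corollary, the energy is at least $\Lambda(\alpha)^2\ge\pi^2N$.
Equality requires a state-independent curve of constant speed, which by \eqref{eq:zs} is the cosine schedule.
For position-dependent rates, relabel the value $a$ at position $n$ as $(n,a)$, keeping only pairs of positive probability.
This does not change $I(t)$.
Write $f_n=f(n,\cdot)$ for a function $f$ on the new vocabulary.
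The law of total variance gives $\sum_n\Var f_n(x_0^{(n)})\le N\Var_p(f)$, so the relabelled data have burstiness at most $9/8$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}(ii)}

\begin{proof}
For $N>\kappa$, the P\'olya distribution of burstiness $\kappa$ has $\gamma=(N-\kappa)/(\kappa-1)$.

\emph{Step 1: a bound on the metric.}
Fix $\alpha\in(0,1)^m$ and rates $\beta=-\dot\alpha/\alpha$.
We claim that, for every $f$ with $\av f=0$,
\begin{equation}\label{eq:G}
\limsup_{N\to\infty}\frac IN\le G:=\av{\alpha(\beta-f)^2}+\frac{\av{\alpha(\beta-f)}^2}{1-\av\alpha}+\frac{\av{f^2}}{\kappa-1}.
\end{equation}
Given $P$, the tokens of $x_t$ are i.i.d.\ with law $Q_a=P_a\alpha_a$, $Q_*=1-\sum_aQ_a$.
For $g:V\to\R$, define $s_g(a)=g_a$ and $s_g(*)=-\sum_aQ_ag_a/Q_*$, and let $S_g=\sum_ns_g(x_t^{(n)})$.
Then $S_g$ is linear in $g$, and
\begin{equation}\label{eq:Sg}
\E[S_g\mid P]=0,\qquad
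\E[S_g^2\mid P]=N\Big(\sum_aQ_ag_a^2+\frac{(\sum_aQ_ag_a)^2}{Q_*}\Big).
\end{equation}
The score of $x_t$ given $P$ is $-S_\beta$, so its marginal score is $-\E[S_\beta\mid x_t]$.

We subtract a control variate.
Let $\mu=\sum_aP_af_a$, so that $\E\mu^2=\av{f^2}/(\gamma+1)$, and put
\[
Z=\sum_n\big(f(x_0^{(n)})-\mu\big)-\gamma\mu.
\]
Dirichlet conjugacy gives $\E[\mu\mid x_0]=\sum_nf(x_0^{(n)})/(N+\gamma)$, so $\E[Z\mid x_0]=0$.
Since $P$ and $x_t$ are independent given $x_0$, it follows that $\E[Z\mid x_t]=0$.
Given $P$, the mean of $f-\mu$ at a masked position is
\[
\frac1{Q_*}\sum_aP_a(1-\alpha_a)(f_a-\mu)=s_{f-\mu}(*).
\]
Hence $\E[Z\mid P,x_t]=S_{f-\mu}-\gamma\mu$, and the marginal score equals
$-\E[S_{\beta-f+\mu}+\gamma\mu\mid x_t]$.
By Jensen's inequality and the first identity in \eqref{eq:Sg},
\[
I\le\E S_{\beta-f+\mu}^2+\frac{\gamma^2}{\gamma+1}\av{f^2}.
\]
As $N\to\infty$, we have $\gamma/N\to1/(\kappa-1)$ and $P\to p$ in probability.
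With $g=\beta-f+\mu$, the bracket in \eqref{eq:Sg} is a bounded continuous function of $P$, because $Q_*\ge1-\max_a\alpha_a>0$.
This proves \eqref{eq:G}.

\emph{Step 2: the second variation.}
Choose $\zeta:V\to\R$ with $\av\zeta=0$ and $\av{\zeta^2}=1$, and let $w,k\in C_c^\infty(0,\infty)$.
Using $\ell=-\log(1-t)$ as the time variable, set
\[
\alpha_a=\exp\big(-\ell-\epsilon w(\ell)\zeta_a\big),\qquad f=\epsilon\,(w'-k)\,\zeta.
\]
For small $\epsilon>0$ this is a masking curve, it lies in $(0,1)^m$ for $0<\ell<\infty$, and $\beta-f=1+\epsilon k\zeta$.
Write $A=e^{-\ell}$ and $B=1-A$.
Up to terms of order $\epsilon^3$,
\begin{align*}
\av{\alpha(\beta-f)^2}&=A\big[1+\epsilon^2(k^2-2wk+w^2/2)\big],\\
\av{\alpha(\beta-f)}&=A\big[1+\epsilon^2(w^2/2-wk)\big],\\
1-\av\alpha&=B-\epsilon^2Aw^2/2.
\end{align*}
Substituting into \eqref{eq:G} and using $B/2+A+A^2/(2B)=1/(2B)$, we obtain
\[
G=\frac AB\big[1+\epsilon^2H+O(\epsilon^3)\big],\qquad
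H=B\Big(k-\frac wB\Big)^2+\frac{B\,(w'-k)^2}{(\kappa-1)A}-\frac{w^2}{2B}.
\]
The remainder is uniform in $\ell$ and vanishes outside the supports of $w$ and $k$.
By \eqref{eq:joint}, $\sqrt{I/N}$ has an integrable bound that does not depend on $N$.
The reverse Fatou lemma and $\int_0^\infty\sqrt{A/B}\,d\ell=\pi$ therefore give
\begin{equation}\label{eq:second}
\limsup_{N\to\infty}\frac{\Lambda(\alpha)}{\sqrt N}\le\int_0^\infty\sqrt G\,d\ell
=\pi+\frac{\epsilon^2}2\int_0^\infty\sqrt{\frac AB}\,H\,d\ell+O(\epsilon^3).
\end{equation}

\emph{Step 3: a direction of descent.}
For $v\in C_c^\infty(0,\infty)$ and $\eta>0$, put $s=\ell/\eta$ and choose
\[
w(\ell)=\ell\,v(s),\qquad k(\ell)=v(s)+sv'(s)/\kappa.
\]
Then $k-w/\ell=sv'/\kappa$ and $w'-k=(\kappa-1)sv'/\kappa$.
As $\eta\to0$, we have $A\to1$ and $B/\ell\to1$ uniformly for $s$ in the support of $v$.
Thus $H/\eta\to s\,[(sv')^2/\kappa-v^2/2]$ uniformly, and
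\[
\eta^{-3/2}\int_0^\infty\sqrt{\frac AB}\,H\,d\ell\longrightarrow
\int_0^\infty\sqrt s\,\Big(\frac{(sv')^2}\kappa-\frac{v^2}2\Big)ds.
\]
We take the usual near-extremisers of Hardy's inequality, $v(s)=s^{-3/4}\chi(\log s)$ with $\chi\in C_c^\infty(\R)$.
The limit becomes
\[
\int_\R\Big(\frac{(\chi'-\frac34\chi)^2}\kappa-\frac{\chi^2}2\Big)
=\frac1\kappa\int_\R\chi'^2+\Big(\frac9{16\kappa}-\frac12\Big)\int_\R\chi^2.
\]
The last coefficient is negative because $\kappa>9/8$.
Dilating a non-zero $\chi$ makes $\int\chi'^2/\int\chi^2$ arbitrarily small, so we can fix $\chi$ for which the limit is negative.
Next fix $\eta$ small, and then $\epsilon$ small.
The right-hand side of \eqref{eq:second} is then below $\pi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rarest}}

\begin{proof}
(i) Consider the times before any coordinate of $\alpha$ reaches zero.
Put $\ell_a=-\log\alpha_a$ and $\sigma=\av\ell/\pmin$, so that $\sigma$ increases from $0$ to $\infty$ over this period.
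In \eqref{eq:linear} take $\lambda=1/\alpha$, the weights of \citet{horvitz1952}.
Since $\lambda\alpha=1$, the last variance in \eqref{eq:linear} vanishes, and
\[
\sum_yF\,\partial_tq_t=-N\pmin\dot\sigma,\qquad\Var F=N\av{e^\ell-1}.
\]
The function $x\mapsto(e^x-1)/x$ is increasing and $\ell_a\le\sigma$ for every $a$.
For $\sigma>0$, it follows that
\[
\av{e^\ell-1}\le\av\ell\,\frac{e^\sigma-1}\sigma=\pmin(e^\sigma-1).
\]
By \eqref{eq:cr},
\[
\Lambda(\alpha)\ge\sqrt{N\pmin}\int_0^\infty\frac{d\sigma}{\sqrt{e^\sigma-1}}=\pi\sqrt{N\pmin}.
\]

(ii) Here $p=\E P$. Suppose that $p_1=\pmin$.
By \eqref{eq:joint}, masking the value $1$ alone has length at most $\pi\sqrt{N\pmin}$.
In view of (i), it suffices to show that the second stage has length $o(\sqrt N)$.

In that stage $\alpha=(0,s,\ldots,s)$, and we write $I(s)$ for the Fisher information about $s$.
Let $Y=(P_2,\ldots,P_m)$, which has a continuous density $\rho$ on the open set $\Omega=\{y>0:\sum_ay_a<1\}$.
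The sequence $x_t$ is generated from $sY$ by a kernel that is free of $s$.

Fix $\delta>0$.
Choose $h\in C_c^\infty(\Omega)$ with $h^2\le\rho$ and $\int h^2\ge1-\delta$, for instance by cutting off and mollifying $(\sqrt\rho-\eta)_+$ for small $\eta$.
Split the law of $Y$ into the components $h^2$ and $\rho-h^2$.
We apply \eqref{eq:scale} to the first and \eqref{eq:joint} to the second.
By convexity,
\[
I(s)\le\frac{K_h}{s^2}+\frac{\delta N}{s(1-s)},
\]
where $K_h<\infty$ does not depend on $N$.
As $\delta$ is arbitrary, $I(s)/N\to0$ for every $s\in(0,1)$.
Also $I(s)/N\le1/(s(1-s))$ by \eqref{eq:joint}.
Dominated convergence gives $\int_0^1\sqrt{I(s)}\,ds=o(\sqrt N)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:extreme}}

\begin{proof}
\emph{Upper bound.}
We repeat the mechanism of Theorem~\ref{thm:rarest} on a geometric sequence of scales.
Let $r\ge2$, and let $\xi_1,\ldots,\xi_{m-1}$ be i.i.d.\ with a fixed density $h^2$, where $h\in C_c^\infty(1,2)$.
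Define
\[
Z_0=0,\qquad Z_j=r^{j-m}\xi_j\quad(1\le j<m),\qquad Z_m=1.
\]
This sequence is increasing, so $P_j=Z_j-Z_{j-1}$ defines a probability vector.
Draw the tokens i.i.d.\ from $P$, and mask the values $1,\ldots,m$ one after another.

By \eqref{eq:joint}, the first stage has length at most $\pi\sqrt{2Nr^{1-m}}$.
In stage $j\ge2$, write $s=\alpha_j$.
The sequence $x_t$ is generated from $(sP_j,Z_j,\ldots,Z_m)$ by a kernel that is free of $s$.
The vector $(Z_j,\ldots,Z_m)$ is independent of $\xi_{j-1}$, and its law does not involve $s$.
Conditionally on this vector,
\[
sP_j=s\,r^{j-1-m}(c-\xi_{j-1}),\qquad c=r^{m+1-j}Z_j\in[r,2r].
\]
By \eqref{eq:scale}, the conditional Fisher information is
\[
\frac1{s^2}\int\big(h(\xi)-2(c-\xi)h'(\xi)\big)^2d\xi\le\frac{K^2r^2}{s^2},
\]
where $K$ depends only on $h$.
Hence the range $s\in[1/N,1]$ has length at most $Kr\log N$.
By \eqref{eq:joint}, the range $s\in[0,1/N]$ has length at most $2\sqrt N\arcsin(N^{-1/2})\le\pi$.
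In total,
\[
\Lambda(\alpha)\le\pi\sqrt{2Nr^{1-m}}+(m-1)(Kr\log N+\pi).
\]
Take $r=(N/\log^2N)^{1/(m+1)}$, which exceeds $2$ for large $N$.
Then $\sqrt{Nr^{1-m}}=r\log N=(N\log^{m-1}N)^{1/(m+1)}$, as required.

\emph{Lower bound.}
Fix any $q_0$ and $\alpha$, and put $L=\max\{\Lambda(\alpha),(24m)^2\}$.
Let $C_a$ be the number of occurrences of $a$ in $x_0$, and let $C_S=\sum_{a\in S}C_a$.
We claim that, for every $S\subsetneq V$ and every $B\ge L^2$, there is a value $a\notin S$ such that
\begin{equation}\label{eq:claim}
\Prob\Big(C_S\le B,\ C_a>\frac{24mLB}{\log L}\Big)\le\frac1{2m}.
\end{equation}

To prove this, let $t_*$ be the first time at which a coordinate outside $S$ falls to $L^{-1/2}$, and let $a$ be such a coordinate.
Fix $t<t_*$.
Set $\lambda_b=1/\alpha_{t,b}\le\sqrt L$ for $b\in V\setminus S$, and $\lambda=0$ on $S\cup\{*\}$.
Define
\[
\phi(x)=\max\Big\{-1,\min\Big\{1,\frac{x-N}{3B}\Big\}\Big\},\qquad
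F(y)=\phi\Big(\sum_n\lambda(y^{(n)})\Big),
\]
and let $W_n=\sum_{i\ne n}\lambda(x_t^{(i)})$.
Since $\Var F\le1$, \eqref{eq:cr} and the product rule give
\begin{equation}\label{eq:russo}
\sqrt{I(t)}\ge-\sum_yF\,\partial_tq_t
=\E\sum_n|\dot\alpha(x_0^{(n)})|\;\E\Big[\phi\big(W_n+\lambda(x_0^{(n)})\big)-\phi(W_n)\,\Big|\,x_0\Big].
\end{equation}
Every term is non-negative, so we may restrict the outer expectation to any event.
Put
\[
R_t=\sum_{b\notin S}C_b\log\frac1{\alpha_{t,b}},\qquad\bar R=\frac{B^2}{2\sqrt L}.
\]
Suppose that $C_S\le B$, $R_t\le\bar R$ and $x_0^{(n)}\notin S$. Then
\[
\E[W_n\mid x_0]=N-C_S-1,\qquad
\Var(W_n\mid x_0)\le\sum_{b\notin S}C_b\frac{1-\alpha_b}{\alpha_b}\le\sqrt L\,R_t\le\frac{B^2}2.
\]
By Chebyshev's inequality, $W_n$ lies within $B$ of its conditional mean with conditional probability at least $1/2$.
In that case both $W_n$ and $W_n+\lambda(x_0^{(n)})$ lie in $[N-3B,N+3B]$, because $1\le\sqrt L\le B$.
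The increment of $\phi$ is then exactly $\lambda(x_0^{(n)})/(3B)$.
Since $\sum_n|\dot\alpha(x_0^{(n)})|\,\lambda(x_0^{(n)})=\dot R_t$, \eqref{eq:russo} yields
\[
\sqrt{I(t)}\ge\frac1{6B}\,\E\big[\1\{C_S\le B,\ R_t\le\bar R\}\,\dot R_t\big].
\]
The process $R_t$ is non-decreasing and starts at $0$. Integrating over $[0,t_*]$,
\[
6BL\ge\E\big[\1\{C_S\le B\}\min\{R_{t_*},\bar R\}\big].
\]
On the event in \eqref{eq:claim}, $R_{t_*}\ge\frac12C_a\log L\ge12mLB$.
Also $\bar R\ge\frac12BL^{3/2}\ge12mLB$, by the choice of $L$.
The event therefore has probability at most $6BL/(12mLB)$, which proves \eqref{eq:claim}.

Now set $B_j=mL^2(25mL/\log L)^{j-1}$.
We construct sets $S_j\subseteq V$ of size $j$ with
\[
\Prob(C_{S_j}>B_j)\le\frac j{2m}.
\]
Let $S_1$ consist of a rarest value.
Theorem~\ref{thm:rarest}(i) gives $\E C_{S_1}=N\pmin\le L^2/\pi^2$, so the case $j=1$ follows from Markov's inequality.
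Given $S_j$ with $j<m$, apply \eqref{eq:claim} with $B=B_j$ and add the resulting value to $S_j$.
The bound for $j+1$ follows because $B_j+24mLB_j/\log L\le B_{j+1}$.

Finally, $C_{S_m}=N$ surely, while $\Prob(C_{S_m}>B_m)\le1/2$. Hence
\[
N\le B_m=m(25m)^{m-1}\frac{L^{m+1}}{\log^{m-1}L}.
\]
As $\log L\ge1$, this gives $L\ge N^{1/(m+2)}$ once $N$ is large in terms of $m$.
For large $N$ we therefore have $L=\Lambda(\alpha)$ and $\log L\ge(\log N)/(m+2)$.
Substituting these into the last display gives $\Lambda(\alpha)\ge c_m(N\log^{m-1}N)^{1/(m+1)}$.
\end{proof}

\end{document}
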